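# Perfect Multiple-Error-Correcting Codes in the Limited-Magnitude Error Channel with $k_+>k_-\ge 1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when $\mathbb Z^n$ can be tiled by the limited-magnitude error ball $\mathcal B(n,e,k_+,k_-)$, for all $k_+>k_-\ge1$ and $2\le e<n$. No lattice structure or periodicity is assumed. We prove that a tiling exists if and only if there is a perfect $e$-error-correcting code of length $n$ in the Hamming metric over an alphabet of size $q=k_++k_-+1$. In this range there is consequently no tiling with $e\ge3$ and no lattice tiling at all, while the case $e=2$ coincides with the classical problem of perfect double-error-correcting codes over $q$ symbols. The proof combines a Johnson-type bound, a second-moment inequality, and a discharging argument in two-dimensional sections of the tiling. For one-sided errors ($k_-=0$) we obtain a partial result: if $k_+\ge2$ and $e<n\le 2e$, a tiling exists only for $n=e+1$.

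## I. Introduction

In a multilevel flash memory, an error usually moves a stored integer only a short distance, and the possible distances upwards and downwards need not agree [1], [2]. For $n\ge e\ge1$ and $k_+\ge k_-\ge0$, the error patterns form the ball
$$\mathcal B(n,e,k_+,k_-)\triangleq\{\mathbf x\in\mathbb Z^n: -k_-\le \mathbf x[i]\le k_+\text{ for all }i,\ \operatorname{wt}(\mathbf x)\le e\}.$$
A code $\mathcal C\subseteq\mathbb Z^n$ is *perfect* if the translates of this ball by the codewords partition $\mathbb Z^n$.

Put $q=k_++k_-+1$. Reduction modulo $q$ maps the ball bijectively onto a Hamming ball of radius $e$. Hence the preimage of a perfect $e$-error-correcting code in the Hamming space $\mathbb Z_q^n$ is a perfect code in $\mathbb Z^n$, which we call a *lift*. Wei and Schwartz [3] gave this construction for linear codes and asked what other tilings exist. For $2\le e<n$, the only other known family of parameters is that of the notched cubes $\mathcal B(e+1,e,k_+,0)$ [4], [5].

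The known nonexistence results are partial. For $k_+=k_-$, lattice tilings are treated in [6], [7]. Guan and Wei [8] used an Elias-type argument to constrain $e$ for arbitrary tilings in that case, and proposed the asymmetric channel for further work. For $k_+>k_-\ge1$, the closest earlier results are the following.

**Theorem 1.1 ([3], [9]).** Let $k_+>k_-\ge1$ and $2\le e<n$.

1. If $n\le2e$, then $\mathcal B(n,e,k_+,k_-)$ does not tile $\mathbb Z^n$ [3].
2. Let $e=2$. There is no lattice tiling if $k_+=k_-+1$, or if $q$ is composite and $n$ is sufficiently large in terms of $k_+,k_-$ [9].

We treat all lengths, radii and magnitudes in this range.

**Theorem 1.2.** Let $k_+>k_-\ge1$, $2\le e<n$ and $q=k_++k_-+1$. Then $\mathcal B(n,e,k_+,k_-)$ tiles $\mathbb Z^n$ if and only if the Hamming space $\mathbb Z_q^n$ contains a perfect $e$-error-correcting code. Moreover, every perfect code for this ball that is invariant under a full-rank lattice is a lift.

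The classical theory of perfect codes then gives the following.

**Theorem 1.3.** Under the assumptions of Theorem 1.2:

1. If $e\ge3$, then $\mathcal B(n,e,k_+,k_-)$ does not tile $\mathbb Z^n$.
2. If $e=2$, it does not tile $\mathbb Z^n$ when $q$ is a prime power or has no prime factor above $13$.
3. It never lattice tiles $\mathbb Z^n$.

The notched cubes show that Theorem 1.2 fails for $k_-=0$. For that channel we settle the short lengths when $k_+\ge 2$. This includes the range $n/2\le e<(2n-2)/3$, which was left open in [3] even for lattices.

**Theorem 1.4.** Let $k_+\ge2$ and $2\le e<n\le2e$. Then $\mathcal B(n,e,k_+,0)$ tiles $\mathbb Z^n$ if and only if $n=e+1$.

As in [8], we compare an average count of nearby codewords with restrictions on pairs of codewords. The count used here comes from reversing the sign of one entry of the error pattern. Sign reversal was used in [9], in the group ring, for lattices with $e=2$. Our main observation is that, for any tiling and any $e\ge2$, the variance of this count is controlled by coordinate planes, in which every tile appears as a square, a cross or a point.

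## II. Preliminary

We write $[x,y]$ for an interval of integers, $\mathbf v[i]$ for the $i$-th entry of $\mathbf v$, $\mathbf e_i$ for the $i$-th unit vector, and $\mathbf 1_K$ for the indicator vector of a set $K$ of coordinates. Except in Section IV, we assume $2\le e<n$ and put
$$a=k_-\ge1,\qquad b=k_+>a,\qquad d=b-a,\qquad D=[-a,b],\qquad \mathcal B=\mathcal B(n,e,b,a).$$
Thus $|D|=q\ge4$ and $d-D=D$.

Let $\mathcal C$ be a perfect code. The sets $\mathbf c+\mathcal B$, $\mathbf c\in\mathcal C$, are its *tiles*. Each $\mathbf x\in\mathbb Z^n$ has a unique *error vector* $\varepsilon(\mathbf x)\in\mathcal B$ with $\mathbf x-\varepsilon(\mathbf x)\in\mathcal C$. The code is a lift exactly when it is invariant under $q\mathbb Z^n$. One perfect code cannot properly contain another, so $\mathcal C+\mathbf v\subseteq\mathcal C$ implies $\mathcal C+\mathbf v=\mathcal C$.

**Definition 2.1.** For $\mathbf v\in\mathbb Z^n$, let
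$$P(\mathbf v)=|\{l:\mathbf v[l]\notin[-b,a]\}|,\qquad N(\mathbf v)=|\{l:\mathbf v[l]\notin[-a,b]\}|,\qquad \|\mathbf v\|=\sum_l\left\lceil |\mathbf v[l]|/b\right\rceil .$$

The function $\|\cdot\|$ is subadditive. The next statement is a form of the minimum-distance criterion of [10]. Its proof is in Appendix A.

**Proposition 2.2.** If $\mathbf v\in[-a-b,a+b]^n$ is the difference of two distinct codewords, then $P(\mathbf v)>e$, or $N(\mathbf v)>e$, or $\|\mathbf v\|>2e$.

The following known results are needed only for Theorem 1.3.

**Theorem 2.3.** Let $q\ge4$ and $2\le e<n$. The Hamming space $\mathbb Z_q^n$ contains no perfect $e$-error-correcting code if $q$ is a prime power [11], [12], if $e\ge3$ [13]–[15], or if $e=2$ and $q$ has no prime factor above $13$ [16].

For a bounded function $f$ on $\mathbb Z^n$, let $\mathbb E f$ be the limit of its averages over $[-L,L]^n$ along a fixed nonprincipal ultrafilter. This mean is linear, positive and translation invariant.

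## III. Necessary and Sufficient Conditions on the Existence of Perfect Codes

The proof has three parts.

1. **A length bound.** A Johnson-type count near one corner of a tile gives $n\ge4e-4$. Together with a local argument, this settles the case $d=1$.
2. **A second moment.** For $d\ge2$, the nonnegativity of a variance shows that certain charges, defined in coordinate planes, have nonnegative mean.
3. **Discharging.** The geometry of the planes makes this mean negative unless the code has period $q$ almost everywhere.

### A. Codewords Near a Corner

The next lemma starts from an all-one vector, as in [3], and then bounds pairwise overlaps, as in [8].

**Lemma 3.1.** If a perfect code exists, then $n\ge(e^2+7e+4)/4$. In particular, $n\ge6$ and $n\ge4e-4$.

*Proof.* Assume $\mathbf 0\in\mathcal C$. Let $K$ be a set of $e+1$ coordinates. Put $\mathbf y_0=\mathbf 1_K$ and $\mathbf y_l=\mathbf 1_K+\mathbf e_l$ for $l\in K$. Let $\mathbf v_l=\varepsilon(\mathbf y_l)$ and $\mathbf c_l=\mathbf y_l-\mathbf v_l$. These codewords are nonzero, since $\mathbf y_l\notin\mathcal B$.

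All entries of $\mathbf c_l$ lie in $[-b,b]$, except that $\mathbf c_l[l]$ may equal $b+1$ for $l\in K$. Put $\tau_l=1$ in this exceptional case and $\tau_l=0$ otherwise.

Since $0,1,2\in D$, we have $N(\mathbf c_l)\le e$. Only coordinates in $K$ contribute to $P(\mathbf c_l)$, and $\mathbf v_l$ vanishes on at least one of them. Hence $P(\mathbf c_l)>e$ forces $a=1$, $l\neq0$ and $\mathbf c_l=2\cdot\mathbf 1_K$. In every other case, Proposition 2.2 gives
$$2e+1\le\|\mathbf c_l\|\le e+1+\tau_l+|\operatorname{supp}(\mathbf v_l)\setminus K|.\tag{1}$$

Taking $l=0$ gives $n\ge2e+1$, so there are two choices of $K$ that differ in one element. By Proposition 2.2, they cannot both satisfy $2\cdot\mathbf 1_K\in\mathcal C$. Fix $K$ with $2\cdot\mathbf 1_K\notin\mathcal C$, so that (1) holds for all $l$.

If $\tau_l=1$, then $\mathbf v_l[l]\ne0$. By (1), $\mathbf c_l=\mathbf 1_K+b\mathbf e_l-\mathbf v'_l$, where $\mathbf v'_l\in\mathcal B$ has weight $e-1$ and vanishes on $K$. Two such indices $l,m$ would give distinct tiles containing $\mathbf 1_K+b\mathbf e_l+b\mathbf e_m$. Therefore, for $l=0$ and for at least $e$ indices $l\in K$, the vector $\mathbf v_l$ has weight $e$ and vanishes on $K$.

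For these indices, let $S_l=\{(h,\operatorname{sgn}\mathbf v_l[h]):h\in\operatorname{supp}(\mathbf v_l)\}$. For $l\ne m$, the difference $\mathbf c_l-\mathbf c_m$ is nonzero and has $P,N\le e$. Hence
$$2e+1\le\|\mathbf c_l-\mathbf c_m\|\le\|\mathbf y_l-\mathbf y_m\|+2e-|S_l\cap S_m|.$$
So $S_0$ is disjoint from the other sets, and any two of the others share at most one element. It follows that $2(n-e-1)\ge e+e^2-\binom e2$, which is the stated bound. Finally, $(e^2+7e+4)/4-(4e-4)=(e-4)(e-5)/4\ge0$. ∎

### B. The Case $k_+=k_-+1$

**Lemma 3.2.** If $d=1$, every perfect code is a lift.

*Proof.* Here $b=a+1$ and $q=2b$. Suppose, after a translation, that $\mathbf 0\in\mathcal C$ but $-q\mathbf e_i\notin\mathcal C$.

For $\mathbf u\in\{0,1\}^n$ with $\mathbf u[i]=0$ and $\operatorname{wt}(\mathbf u)\le e-1$, put $\mathbf z_{\mathbf u}=\mathbf u-b\mathbf e_i$. Then $\mathbf z_{\mathbf u}\notin\mathcal B$ and $\mathbf z_{\mathbf u}+\mathbf e_i\in\mathcal B$, so $\varepsilon(\mathbf z_{\mathbf u})[i]\in\{0,b\}$. Call $\mathbf u$ *flat* if this entry is $0$ and *capped* if it is $b$. Call $\mathbf u$ *deep* if it is capped and $\operatorname{wt}\varepsilon(\mathbf z_{\mathbf u})\le e-1$.

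Some $\mathbf u$ of weight at most $e-2$ is not deep. Indeed, if $\mathbf 0$ is deep, then $\varepsilon(\mathbf z_{\mathbf 0})=b\mathbf e_i+\mathbf v$ with $1\le\operatorname{wt}(\mathbf v)\le e-2$, because $-q\mathbf e_i\notin\mathcal C$. We may then take $\mathbf u$ of weight $e-1-\operatorname{wt}(\mathbf v)$ with support disjoint from that of $\mathbf v$.

Fix such a $\mathbf u$, and let $F$ be the set of coordinates outside $\operatorname{supp}(\mathbf u)\cup\{i\}$. Then $|F|\ge n-e+1$. We count the flat and the capped vectors $\mathbf u+\mathbf e_l$ with $l\in F$.

*Flat vectors.* If $\mathbf u+\mathbf e_l$ is flat, the nonzero codeword covering $\mathbf z_{\mathbf u}+\mathbf e_l$ has entries in $[-b,b]$, weight at most $2e$, and $P\le e-1$. Hence it has $N\ge e+1$. This forces
$$\varepsilon(\mathbf z_{\mathbf u}+\mathbf e_l)=b\mathbf 1_{V_l},\qquad V_l\subseteq F\setminus\{l\},\qquad |V_l|=e.$$
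For two such indices $l,m$, the codewords differ by $\mathbf e_l-\mathbf e_m-b\mathbf 1_{V_l}+b\mathbf 1_{V_m}\ne\mathbf 0$. If $V_l$ met $V_m$, this vector would have $P,N\le e$ and $\|\cdot\|\le2e$, contrary to Proposition 2.2. So at most $|F|/e$ indices give flat vectors.

*Capped vectors.* Let $I$ consist of the other indices in $F$, and put $\mathbf y=\mathbf z_{\mathbf u}-b\mathbf e_i$. For $l\in I$, the vector $\mathbf v_l=\varepsilon(\mathbf y+\mathbf e_l)$ has weight at most $e-1$ and vanishes at $i$.

Let $I_1=\{l\in I:\mathbf v_l[l]\ne-a\}$. For $l\in I_1$ we have $\mathbf v_l=\varepsilon(\mathbf y)+\mathbf e_l$. Also $\varepsilon(\mathbf y)[l]\ne0$, since otherwise $\operatorname{wt}\varepsilon(\mathbf y)\le e-2$ and $\mathbf u$ would be deep.

For distinct $l,m\in I$, draw an arc $l\to m$ when $\mathbf v_l[m]\neq0$. Two elements of $I_1$ are joined in both directions. Any two elements of $I$ are joined in at least one direction. Otherwise both $\mathbf v_l+\mathbf e_m$ and $\mathbf v_m+\mathbf e_l$ would equal $\varepsilon(\mathbf y+\mathbf e_l+\mathbf e_m)$, giving $\mathbf v_l[l]=1$, and hence $l\in I_1$ with $\varepsilon(\mathbf y)[l]=0$.

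The out-degree is at most $e-1$ on $I_1$ and at most $e-2$ elsewhere. Thus
$$\binom{|I|}2\le(e-2)|I|+|I_1|-\binom{|I_1|}2\le(e-2)|I|+1,$$
and so $|I|\le\max\{2,2e-3\}$.

On the other hand, $|I|\ge(n-e+1)(1-1/e)$. By Lemma 3.1, this is at least $5/2$ when $e=2$, and at least $3e-6+3/e>2e-3$ when $e\ge3$. This is a contradiction. ∎

### C. The Case $k_+\ge k_-+2$

Assume $d\ge2$. Let $\sigma_i(\mathbf x)$ be the indicator that $\varepsilon(\mathbf x)$ has at most $e-1$ nonzero entries outside coordinate $i$. Let $g(\mathbf x)$ be the indicator that $\operatorname{wt}\varepsilon(\mathbf x)\le e-1$. Then
$$\sum_{i=1}^n\sigma_i(\mathbf x)-(n-e)g(\mathbf x)=e\qquad\text{for all }\mathbf x.\tag{2}$$

For $i\neq j$, a nonempty intersection of a tile with a plane $\mathbf x+\mathbb Z\mathbf e_i+\mathbb Z\mathbf e_j$ has one of three forms:

- a *square* $\mathbf p+D\mathbf e_i+D\mathbf e_j$;
- a *cross*, consisting of a *horizontal bar* $\mathbf p+D\mathbf e_i$ and a *vertical bar* $\mathbf p+D\mathbf e_j$;
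- a single point.

These occur when the error vectors have, respectively, at most $e-2$, exactly $e-1$, or exactly $e$ nonzero entries outside $\{i,j\}$. We call $\mathbf p$ the *center* of the square or cross, and we call the points of the plane *cells*.

A *flag* is a pair $(\mathbf p,i)$ with $\operatorname{wt}\varepsilon(\mathbf p)\le e-2$ and $\varepsilon(\mathbf p)[i]=0$. For a flag, put
$$r(\mathbf p,i)=|\{m\in[b+1,b+d]:\sigma_i(\mathbf p+m\mathbf e_i)=0\}|.$$

There are at least $n-e+1$ indices $j\ne i$ with $\varepsilon(\mathbf p)[j]=0$. For each of them, $\mathbf p$ is the center of a square $Q_0$ in its $(i,j)$-plane. We give that plane the coordinates
$$(\alpha,\beta)\longleftrightarrow\mathbf p+(d+\alpha)\mathbf e_i-\beta\mathbf e_j .$$
The column index $\alpha$ increases to the right, and the row index $\beta$ increases downwards. Then $Q_0=[-b,a]^2$, and a cross with center $(\mu,\nu)$ has the bars
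$$[\mu-a,\mu+b]\times\{\nu\}\qquad\text{and}\qquad\{\mu\}\times[\nu-b,\nu+a].$$
The *window* $W=W(\mathbf p,i,j)$ is the set $[-a,b]^2$, that is, $Q_0+d\mathbf e_i-d\mathbf e_j$. A *right cross* of $W$ is a cross with $a<\mu\le a+b$ and $\nu\in D$. Its vertical bar contains $(\mu,0)$.

Let $Q'$ be a square in the same plane, with upper left cell $(\xi,\eta)$ and center $\mathbf p'$. The coordinates belonging to $W'=W(\mathbf p',j,i)$ are
$$(\alpha',\beta')=(\eta+a-\beta,\ \xi+a-\alpha).\tag{3}$$
In these coordinates, horizontal and vertical bars exchange roles, and $Q_0$ has upper left cell $(\eta,\xi)$. Hence
$$\text{cell }(\alpha,\beta)\text{ of }W\text{ lies in }Q'\iff\text{cell }(\beta,\alpha)\text{ of }W'\text{ lies in }Q_0.\tag{4}$$
If $Q'$ contains the cell $(b,b)$ of $W$, we call $W'$ the *partner* of $W$. A window has at most one partner, and the relation is symmetric by (4).

The set $W\setminus Q_0$ splits into three regions, with the following weights $\theta$.

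| Region | Cells | Weight $\theta(\alpha,\beta)$ |
|---|---|---|
| body | $[1,b]^2\setminus Q_0$ | $1/2$ |
| top | $[a+1,b]\times[-a,0]$ | $0$ if $\alpha=a+1$ and $\beta<0$; otherwise $1$ |
| left | $[-a,0]\times[a+1,b]$ | $1$ if $\beta=a+1$ and $\alpha<0$; otherwise $0$ |

Note that $\theta(\alpha,\beta)+\theta(\beta,\alpha)=1$. A cell is *open* if it lies in no square. An open cell is *marked* if it lies on a horizontal bar or in row $0$. The *charge* of $W$ is
$$\kappa(W)=|\{\text{marked cells of }W\}|-\sum_{(\alpha,\beta)\in W\text{ open}}\theta(\alpha,\beta).$$

**Lemma 3.3.** With the bracket taken to be zero when $(\mathbf p,i)$ is not a flag,
$$\sum_{i=1}^n\mathbb E_{\mathbf p}\Big[\sum_j\kappa\big(W(\mathbf p,i,j)\big)-r(\mathbf p,i)\Big]\ge0.\tag{5}$$

*Proof.* By (2), the function
$$\Phi(\mathbf x)=\sum_i\sigma_i(\mathbf x+d\mathbf e_i)-(n-e)g(\mathbf x)$$
has mean $e$, so $\mathbb E\Phi^2\ge e^2$. Expand $\Phi^2$, subtract the square of (2), and use $g\sigma_i=g$. This gives
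$$0\le\sum_{i<j}\Delta_{ij}+(n-e)\sum_i\mathbb E\big[g(\mathbf x)\big(1-\sigma_i(\mathbf x+d\mathbf e_i)\big)\big],\tag{6}$$
where, with $\mathbf w=d\mathbf e_i-d\mathbf e_j$,
$$\Delta_{ij}=\mathbb E[\sigma_j(\mathbf x)\sigma_i(\mathbf x+\mathbf w)]-\mathbb E[\sigma_j\sigma_i].$$

A point $\mathbf x$ contributes to the last mean in (6) only if $\varepsilon(\mathbf x)[i]>a$. It then has the form $\mathbf p+\alpha\mathbf e_i$, with $(\mathbf p,i)$ a flag and $\alpha\in[a+1,b]$. So this mean equals $\mathbb E_{\mathbf p}\,r(\mathbf p,i)$.

Fix $i<j$. Let $S,H,V$ be the indicators of the squares, horizontal bars and vertical bars in the $(i,j)$-planes. Then $\sigma_i=S+H$, $\sigma_j=S+V$ and $\sigma_i\sigma_j=S+HV$.

Suppose that $V(\mathbf x)H(\mathbf x+\mathbf w)=1$. Write $\mathbf x=\mathbf p+\beta\mathbf e_j$ and $\mathbf x+\mathbf w=\mathbf p'+\alpha\mathbf e_i$, where $\mathbf p,\mathbf p'$ are centers of crosses and $\alpha,\beta\in D$. Then
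$$\mathbf p+(d-\alpha)\mathbf e_i=\mathbf p'+(d-\beta)\mathbf e_j .$$
Since $d-D=D$, the two crosses meet. Thus $\mathbf p=\mathbf p'$ and $\alpha=\beta=d$. Each cross therefore contributes exactly one such $\mathbf x$, and $\mathbb E[V(\mathbf x)H(\mathbf x+\mathbf w)]=\mathbb E[HV]$. Consequently,
$$\Delta_{ij}=\mathbb E[S(\mathbf x)H(\mathbf x+\mathbf w)]+\mathbb E[S(\mathbf x)V(\mathbf x-\mathbf w)]-\mathbb E\big[S(\mathbf x)(1-S(\mathbf x+\mathbf w))\big].$$

The first two terms count the cells on horizontal bars in the windows $W(\mathbf p,i,j)$ and $W(\mathbf p,j,i)$, respectively. The third counts the open cells of the windows $W(\mathbf p,i,j)$. By (4), cell $(\alpha,\beta)$ is open in windows of the first kind exactly as often as cell $(\beta,\alpha)$ is open in windows of the second kind. We may therefore split the third term between the two kinds using $\theta$.

Each window $W(\mathbf p,i,j)$ has exactly $r(\mathbf p,i)$ marked cells that are not on horizontal bars. Hence
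$$\sum_{i<j}\Delta_{ij}=\sum_i\mathbb E_{\mathbf p}\sum_j\big(\kappa(W(\mathbf p,i,j))-r(\mathbf p,i)\big).$$
The inner sum has at least $n-e+1$ terms, so (6) implies (5). ∎

The next lemma uses only that the squares and crosses in a plane are disjoint. Its proof is in Appendix B.

**Lemma 3.4.** Let $d\ge2$ and $W=W(\mathbf p,i,j)$.

1. If $W$ has no right cross centered outside row $0$, then $\kappa(W)\le-\frac12|\{\text{open cells of the body}\}|$.
2. If $\kappa(W)>0$, then one of the following holds.
   - (i) $W$ has a partner $W'$ with $\kappa(W)+\kappa(W')\le0$, and both windows have a right cross.
   - (ii) $\kappa(W)=\frac12$, there is a cross centered at $(a+1,a+1)$, and $\mathbf p+(q+1)\mathbf e_i$ is the center of a square.

Positive charges of type (ii) will be cancelled in other planes, using Lemma 3.1. Call a flag $(\mathbf p,i)$ *regular* if $(\mathbf p+q\mathbf e_i,i)$ is also a flag.

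**Lemma 3.5.** If $d\ge2$, the set of points $\mathbf p$ that belong to an irregular flag has mean zero.

*Proof.* Delete from (5) all pairs of windows $W,W'$ as in Lemma 3.4(i). These pairs are disjoint, and partners lie at bounded distance from each other. By translation invariance, the deletion does not decrease the left side of (5). Every remaining window has nonpositive charge or is of type (ii).

Suppose that a flag $(\mathbf p,i)$ has a window of type (ii). Put $\mathbf z=\mathbf p+(b+1)\mathbf e_i$ and $\mathbf p^+=\mathbf p+(q+1)\mathbf e_i$. The point $\mathbf z$ is the cell $(a+1,0)$. For every window $W(\mathbf p,i,j)$ of type (ii), it is a noncentral cell of a vertical bar. Hence $\sigma_i(\mathbf z)=0$, $r(\mathbf p,i)\ge1$ and $j\in\operatorname{supp}\varepsilon(\mathbf z)$. So the flag has at most $e$ windows of type (ii).

Now take $j\ne i$ outside the supports of $\varepsilon(\mathbf p)$, $\varepsilon(\mathbf z)$ and $\varepsilon(\mathbf p^+)$. By Lemma 3.1, the number of such $j$ is at least
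$$n-1-(e-2)-e-(e-2)=n-3e+3\ge e-1.$$
In each of these planes, $\mathbf z$ is a single point between the squares $Q_0$ and $Q_0+(q+1,0)$. The window thus has no right cross and was not deleted. Its cell $(a+1,1)$ is open, so its charge is at most $-\frac12$ by Lemma 3.4(1). The total contribution of the flag is therefore at most
$$\frac e2-\frac{e-1}2-1=-\frac12 .$$
A flag with no window of type (ii) contributes at most $-r(\mathbf p,i)$. It follows from (5) that the flags with $r>0$ have mean zero.

Consider a flag with $r=0$. The point $\mathbf z=\mathbf p+(b+1)\mathbf e_i$ has $\sigma_i(\mathbf z)=1$ and lies in a different tile from $\mathbf z-\mathbf e_i$. So $\varepsilon(\mathbf z)[i]=-a$, and $\varepsilon(\mathbf p+q\mathbf e_i)$ vanishes at $i$ and has weight at most $e-1$. In each plane of the flag, the cells $[a+1,a+q]\times\{0\}$ therefore lie in one square or form one horizontal bar. Lemma 3.4(1) applies, and all charges of the flag are nonpositive.

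If this flag is irregular, then $\operatorname{wt}\varepsilon(\mathbf p+q\mathbf e_i)=e-1$. Choose $j\ne i$ outside the supports of $\varepsilon(\mathbf p)$ and $\varepsilon(\mathbf p+q\mathbf e_i)$. That plane has a cross centered at $(2a+1,0)$. The cell $(a+1,1)$ lies between $Q_0$ and its vertical bar, so it is open, and the charge is at most $-\frac12$. Applying (5) again, with no deletions, shows that these flags also have mean zero. ∎

### D. Proofs of the Main Theorems

*Proof of Theorem 1.2.* A perfect code in $\mathbb Z_q^n$ lifts to a tiling. Conversely, let $\mathcal C$ be a perfect code in $\mathbb Z^n$. By Lemma 3.2, we may assume $d\ge2$.

By Lemma 3.5, there are arbitrarily large cubes containing no irregular flag. Translate their centers to the origin and pass to a subsequence on which the translated codes converge pointwise. Being perfect and being regular are local conditions, so the limit $\mathcal C'$ is a perfect code in which every flag is regular. If $\mathcal C$ is invariant under a full-rank lattice, the set in Lemma 3.5 is periodic and hence empty. In that case we take $\mathcal C'=\mathcal C$.

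Let $\mathbf c\in\mathcal C'$, and take error vectors with respect to $\mathcal C'$. Since $(\mathbf c,i)$ is a flag, $\mathbf v=\varepsilon(\mathbf c+q\mathbf e_i)$ vanishes at $i$ and has weight at most $e-2$.

Suppose $\mathbf v\ne\mathbf 0$. Choose $\mathbf u\in\{0,1\}^n$ of weight $e-1-\operatorname{wt}(\mathbf v)$, vanishing on $\operatorname{supp}(\mathbf v)\cup\{i\}$. Then $(\mathbf c+\mathbf u,i)$ is a flag, but $\varepsilon(\mathbf c+\mathbf u+q\mathbf e_i)=\mathbf v+\mathbf u$ has weight $e-1$. This contradicts regularity. Hence $\mathcal C'+q\mathbf e_i\subseteq\mathcal C'$ for all $i$, and $\mathcal C'$ is a lift. ∎

*Proof of Theorem 1.3.* Parts 1 and 2 follow from Theorems 1.2 and 2.3, since $q\ge4$.

By Theorem 1.2, a lattice tiling is the lift of a perfect code that is a subgroup of $\mathbb Z_q^n$. This forces $q$ to be prime, by the following argument (compare Lenstra [17]).

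Suppose that $m\mid q$ and $1<m<q$. Take a word with $e$ entries equal to $q/m$, one entry equal to $1$, and all other entries zero. The codeword $\mathbf c$ covering it is nonzero, so it has weight exactly $2e+1$ and agrees with the word in these $e+1$ entries. Then $m\mathbf c$ is a nonzero codeword of weight at most $e+1$, which is impossible. Thus $q$ is prime, and Theorem 2.3 gives part 3. ∎

## IV. Extension to Short Codes in the One-Sided Channel

The arguments above use $k_-\ge1$ throughout. However, the corner examined in Lemma 3.1 also gives information when $k_-=0$.

*Proof of Theorem 1.4.* Tilings with $n=e+1$ are constructed in [4], [5]. Suppose that $e+2\le n\le2e$, and that $\mathcal C\ni\mathbf 0$ is a perfect code for $\mathcal B=\mathcal B(n,e,k_+,0)$. We use two facts.

- If $\mathbf y$ and $\mathbf y-\mathbf e_l$ lie in different tiles, then $\varepsilon(\mathbf y)[l]=0$.
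- Distinct codewords cannot differ by a vector in $[-k_+,k_+]^n$ with at most $e$ positive and at most $e$ negative entries.

By the second fact and $n\ge e+2$, there is a set $K$ of size $e+1$ with $\mathbf 1_K\notin\mathcal C$. Put $\mathbf v=\varepsilon(\mathbf 1_K)\neq\mathbf 0$. By the first fact, $\mathbf v$ vanishes on $K$.

For $J\subset K$ with $|J|=e+1-\operatorname{wt}(\mathbf v)$, let $\mathbf y_J=\mathbf 1_K+\mathbf 1_J$. This point lies neither in $\mathcal B$ nor in the tile of $\mathbf 1_K$. However, $\mathbf y_J-\mathbf e_l$ lies in the tile of $\mathbf 1_K$ for $l\in J$. It lies in $\mathcal B$ for $l\in K\setminus J$, because $k_+\ge2$. So $\varepsilon(\mathbf y_J)$ vanishes on $K$.

Since $1\le|J|\le e$, there are two choices of $J$ that differ in one element. The corresponding codewords are distinct. Their difference lies in $[-k_+,k_+]^n$ and has at most $1+(n-e-1)\le e$ entries of each sign. This contradicts the second fact. ∎

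## V. Conclusion

For $k_+>k_-\ge1$ and $2\le e<n$, the limited-magnitude channel has a perfect code exactly when the Hamming space over $k_++k_-+1$ symbols does. This closes the existence problem in that range for $e\ge3$ and for all lattice codes. What remains at $e=2$ is the classical question on alphabets whose size is not a prime power.

The symmetric case $k_+=k_-$ is not settled here, since then $d=0$ and inequality (6) carries no information. The one-sided case $k_-=0$ is treated only in the range of Theorem 1.4. There, crosses can be nested without gaps, and the proof of Lemma 3.4 does not apply. It would be interesting to know whether every one-sided tiling with $2\le e<n$ has the parameters of a lift or of a notched cube.

## References

[1] Y. Cassuto, M. Schwartz, V. Bohossian, and J. Bruck, "Codes for asymmetric limited-magnitude errors with application to multilevel flash memories," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

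[2] M. Schwartz, "Quasi-cross lattice tilings with applications to flash memory," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] H. Wei and M. Schwartz, "On tilings of asymmetric limited-magnitude balls," *European J. Combin.*, vol. 100, 2022; arXiv:2006.00198.

[4] S. Stein, "The notched cube tiles $\mathbb R^n$," *Discrete Math.*, vol. 80, 1990.

[5] S. Buzaglo and T. Etzion, "Tilings with $n$-dimensional chairs and their applications to asymmetric codes," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] T. Zhang, Y. Lian, and G. Ge, "On lattice tilings of $\mathbb Z^n$ by limited magnitude error balls $\mathcal B(n,2,1,1)$," arXiv:2301.05834.

[7] A. Xiao, "On lattice tilings by symmetric limited magnitude error balls: Q-polynomials and ideal characterization," arXiv:2611.02394.

[8] Z. Guan and H. Wei, "Elias-type bounds for codes in the symmetric limited-magnitude error channel," arXiv preprint, January 2026.

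[9] K. H. Leung, R. Tao, D. Wang, and T. Zhang, "On lattice tilings of $\mathbb Z^n$ by limited magnitude error balls $\mathcal B(n,2,k_1,k_2)$ with $k_1>k_2$," arXiv:2505.08495.

[10] H. Wei and M. Schwartz, "Sequence reconstruction for limited-magnitude errors," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[11] A. Tietäväinen, "On the nonexistence of perfect codes over finite fields," *SIAM J. Appl. Math.*, vol. 24, 1973.

[12] V. A. Zinoviev and V. K. Leontiev, "The nonexistence of perfect codes over Galois fields," *Probl. Control Inform. Theory*, vol. 2, 1973.

[13] H. F. H. Reuvers, *Some Non-existence Theorems for Perfect Codes over Arbitrary Alphabets*, Ph.D. thesis, Eindhoven, 1977.

[14] M. R. Best, *A Contribution to the Nonexistence of Perfect Codes*, Mathematisch Centrum, Amsterdam, 1983.

[15] Y. Hong, "On the nonexistence of nontrivial perfect $e$-codes and tight $2e$-designs in Hamming schemes $H(n,q)$ with $e\ge3$ and $q\ge3$," *Graphs Combin.*, vol. 2, pp. 145–164, 1986.

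[16] M. A. Bennett, "Perfect 2-codes over arbitrary alphabets," arXiv:2607.27555.

[17] H. W. Lenstra, Jr., "Two theorems on perfect codes," *Discrete Math.*, vol. 3, pp. 125–132, 1972.

## Appendix: Omitted Proofs

### A. Proof of Proposition 2.2

Suppose that $P(\mathbf v),N(\mathbf v)\le e$ and $\|\mathbf v\|\le2e$. We write $\mathbf v=\mathbf u-\mathbf u'$ with $\mathbf u,\mathbf u'\in\mathcal B$, so that the two tiles meet.

An entry of absolute value above $b$ is written as a difference of two elements of $D$. An entry in $[a+1,b]$ is assigned to $\mathbf u$, and an entry in $[-b,-a-1]$ to $-\mathbf u'$. This uses $P(\mathbf v)$ positions of $\mathbf u$ and $N(\mathbf v)$ positions of $\mathbf u'$.

The remaining nonzero entries lie in $[-a,a]$ and can be assigned to either vector. Their number is $\|\mathbf v\|-P(\mathbf v)-N(\mathbf v)\le(e-P(\mathbf v))+(e-N(\mathbf v))$, so both weights can be kept at most $e$. ∎

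### B. Proof of Lemma 3.4

Here $b\ge a+2\ge3$. Call an open unmarked cell *free*. We repeatedly use the following *gap rule*: in a row or column, a gap of fewer than $q$ cells between two pieces (squares or crosses) consists of open cells. In a row, such a gap contains no cell of a horizontal bar.

Let $\kappa_L$ and $\kappa_T$ be the contributions of the left and top regions to the charge. For $\alpha\in[1,b]$, let $s_\alpha$ be the number of marked cells minus the number of free cells in column $\alpha$ of the body. Then
$$\kappa(W)=\kappa_L+\kappa_T+\tfrac12\sum_{\alpha=1}^b s_\alpha .$$

If the horizontal bar of a cross $(\mu,\nu)$ meets $W$, its vertical bar meets row $0$, and so $\mu\notin[-b,a]$. The cross is therefore either a right cross or a *left cross*, with $-a-b\le\mu<-b$ and $a<\nu\le b$. The horizontal bar of a left cross lies in columns $\alpha<0$, and that of a right cross in columns $\alpha\ge1$. A right cross with $\nu\le a$ has $\mu\ge2a+1$, since it avoids $Q_0$.

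**The left region.** There is at most one left cross, because two would have columns differing by less than $a$ and rows differing by less than $b$, and would meet. For each marked cell $(\alpha,\nu)$ of this region, the cell $(\alpha,a+1)$ is open by the gap rule and has weight $1$. Hence $\kappa_L\le0$.

**The top region.** Only a marked cell $(a+1,\beta)$ with $\beta<0$ contributes positively. It belongs to a cross centered at $(2a+1,\beta)$, and there is at most one such cross. If it exists, the $a-1$ cells $(a+2,\gamma)$ with $\gamma\in[-a,-1]\setminus\{\beta\}$ are free by the gap rule, so $\kappa_T\le2-a$. Call $W$ *exceptional* if $a=1$ and a cross is centered at $(3,-1)$. We have shown that
$$\kappa_T\le1,\qquad\text{and}\qquad\kappa_T\le0\ \text{ unless $W$ is exceptional}.$$
This proves part 1, since under its hypothesis $W$ is not exceptional and the body has no marked cell.

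Suppose that a right cross is centered in row $1$. Then the cells $(a+1,\beta)$ and $(a+2,\beta)$ with $\beta\in[-a,-1]$ lie on its vertical bar or between that bar and $Q_0$, so they are free. Thus
$$\kappa_T\le-a\quad\text{if a right cross is centered in row }1.\tag{7}$$

**The body.** Call a right cross with $\nu\ge1$ a *body cross*. Two body crosses lie in different rows, since both horizontal bars meet column $b$. If their centers are $(\mu,\nu)$ and $(\mu',\nu')$ with $\nu<\nu'$, then
$$\mu'<\mu-a\qquad\text{and}\qquad\nu'>\nu+a.\tag{8}$$
Indeed, if the first inequality failed, both crosses would contain $(\mu',\nu)$. Given the first, if the second failed, both would contain $(\mu,\nu')$.

The open cells in a column of the body form an interval. By (8), no two marked cells in it are adjacent. Hence $s_\alpha\le1$, with equality only if this interval begins and ends with a marked cell.

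**Windows that are not exceptional.** Suppose that $W$ is not exceptional and $\kappa(W)>0$. Then there is a body cross. Let $(\mu,\nu)$ be the center of the lowest one.

For $-b\le\alpha\le\mu$, the cell $(\alpha,0)$ lies in $Q_0$, on the vertical bar, or in the gap between them. Consequently:

$(*)$ If $-b\le\alpha\le\mu$, any square other than $Q_0$ that meets $\{\alpha\}\times[0,b]$ contains $(\alpha,b)$.

By (8), body columns with $\alpha<\mu-a$ contain no marked cell, and those with $\mu-a\le\alpha\le\mu$ contain exactly one. By $(*)$, all body cells above this marked cell are free. So in the latter columns,
$$s_\alpha\le2-\nu\quad(\alpha>a),\qquad\qquad s_\alpha\le a+2-\nu\quad(\alpha\le a),\tag{9}$$
and the second case requires $\nu>a$.

Put $\lambda=2\kappa_T+\sum_{\alpha<\mu}s_\alpha$, where sums run over body columns. Then $2\kappa(W)\le\lambda+\sum_{\alpha\ge\mu}s_\alpha$. By (9), together with (7) when $\nu=1$,
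$$\lambda\le0\quad(\nu\ne a+1),\qquad\qquad\lambda\le\max\{0,2a+1-\mu\}\le a\quad(\nu=a+1).\tag{10}$$

*Case 1: $\mu>b$.* Then $\lambda>0$, so $\nu=a+1$ and $b<\mu\le2a$. In particular, $a\ge3$. By (9), each of the $d$ columns $a+1,\dots,b$ has $s_\alpha\le1-a$. Thus $\lambda\le a+d(1-a)<0$, a contradiction.

*Case 2: $\mu\le b$, and column $\mu$ of the body is entirely open.* Then $s_\mu=2-b$, and
$$2\kappa(W)\le\lambda+(2-b)+(b-\mu)=\lambda+2-\mu.$$
By (10), this is positive only when $\mu=\nu=a+1$, and it is then at most $1$. Since $2\kappa(W)$ is an integer, equality holds throughout. So $\kappa(W)=\frac12$ and $s_{a+2}=1$.

By (8) there is no other body cross, and hence $(a+2,a)$ lies in a square. That square avoids $(a+1,a)$ and $(a+2,a+1)$, so it is $Q_0+(q+1,0)$. This is alternative (ii).

*Case 3: $\mu\le b$, and a square $Q_1$ meets column $\mu$ of the body.* Then $Q_1$ contains $(\mu,b)$ and lies below row $\nu+a$. So $\nu+a<b$ and $s_\mu\le2-\nu-a$. By (10), $\lambda+s_\mu\le0$, and therefore $s_\alpha=1$ for some $\alpha>\mu$.

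The cell $(\alpha,\nu+1)$ then lies in a square $Q'$. As $Q'$ avoids the cross, its upper left cell is $(\xi,\nu+1)$ with $\mu<\xi\le b$. In particular, $Q'$ contains $(b,b)$ and defines the partner $W'$.

The square $Q_1$ contains $(\mu,b)$ but not $(\xi,b)$, so it meets all the columns $\xi-b,\dots,\mu$. By $(*)$,
$$\text{every cell of }\big([\xi-b,\mu]\times[0,\nu+a]\big)\setminus Q_0\text{ is open.}\tag{11}$$
By the gap rule, so is every cell of $[\mu+1,\xi-1]\times[\nu+1,\nu+a]$.

In each body column $\alpha<\xi$ with a marked cell, the lowest marked cell thus has a free cell below it, and $s_\alpha\le0$. Also $\mu+\nu\ge4$, since either $\mu\ge2a+1$ or both $\mu,\nu\ge a+1$. Hence $\xi+\nu\ge5$, and
$$2\kappa(W)\le(2-\nu-a)+(b-\xi+1)\le d-2.\tag{12}$$

We now estimate $\kappa(W')$, using primes for its quantities. By (3), column $\alpha'$ of its body is the part of row $\nu+a+1-\alpha'$ that lies in columns $[\xi-d,\xi+a-1]$ and outside $Q'$.

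In the primed coordinates, our cross has center $(a+1,\xi+a-\mu)$, where $a+1\le\xi+a-\mu\le b-1$. By (8), it is the lowest body cross of $W'$, and each of the columns $1,\dots,a+1$ has exactly one marked cell. Its vertical bar in these coordinates contains $(a+1,-1)$, so $W'$ is not exceptional. Thus $2\kappa(W')\le\sum s'_{\alpha'}$.

Column $1$ of the body of $W'$ consists of the $d$ open cells $[\xi-d,\xi-1]\times\{\nu+a\}$, so $s'_1=2-d$. There are two possibilities for the other columns.

- Suppose $\nu\le a$, so that $\mu-1>a$. The cells $(\mu-1,\beta)$ with $\nu+1-d\le\beta\le\nu+a$ are open, by (11) for $\beta\ge0$ and by the gap rule for $\beta<0$. In $W'$, these cells lie directly below the lowest marked cells of the columns. So all $s'_{\alpha'}\le0$, and $2\kappa(W')\le2-d$.
- Suppose $\nu>a$. As for column $1$, we have $s'_{\alpha'}=2-d\le0$ for all $\alpha'\le a$. Column $a+1$ lies in row $\nu$ and is entirely open, by (11) and because its remaining cells lie on the cross. So $s'_{a+1}=2-b$, and
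$$2\kappa(W')\le(2-d)+(2-b)+(d-1)=3-b\le2-d.$$

Together with (12), this gives alternative (i).

**Exceptional windows.** Suppose that $W$ is exceptional and $\kappa(W)>0$. Then $a=1$, and a cross has the bars $[2,b+3]\times\{-1\}$ and $\{3\}\times[-1-b,0]$. We know that $\kappa(W)\le1+\frac12\sum s_\alpha$.

Suppose there is a body cross. Its vertical bar avoids row $-1$, so its center is $(\mu,b)$ for some $\mu$. Consider a column $\alpha\in[2,b]$.

- If $\alpha\ge\mu-1$, the column is open between the two horizontal bars, so $s_\alpha=2-b\le-1$.
- Otherwise it has no marked cell, and $(\alpha,1)$ is open by the gap rule, so again $s_\alpha\le-1$.

Also $s_1\le0$, since $(1,2)$ is free whenever $(1,b)$ is marked. Hence $\sum s_\alpha\le1-b\le-2$, contrary to $\kappa(W)>0$.

So there is no body cross. Then $\kappa(W)\le1$, and the body has at most one open cell. Some square $Q'$ therefore contains $(2,1)$ or $(3,1)$. It avoids $(1,1)$ and $(3,0)$, so its upper left cell is $(\xi,1)$ with $\xi\in\{2,3\}$. This square defines the partner $W'$. In the coordinates (3), the cross has center $(3,\xi-2)$, and $Q_0$ has upper left cell $(1,\xi)$.

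- If $\xi=2$, the horizontal bar $[2,b+3]\times\{0\}$ excludes every other right cross of $W'$. The cells $[2,b]\times\{1\}$ are open by the gap rule. Part 1 gives $\kappa(W')\le-(b-1)/2\le-1$.
- If $\xi=3$, then $\kappa'_T\le-1$ by (7), and the cross is the only body cross of $W'$ by (8). The cells $[2,b]\times\{2\}$ are open by the gap rule, so all $s'_{\alpha'}\le0$. Again $\kappa(W')\le-1$.

In both cases alternative (i) holds. ∎
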